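# How Robust Is Robust Shape Interaction? A Sharp Breakdown Threshold and an Order-Optimal Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Shape Interaction (RSI) segments data by denoising it with column sparse robust PCA and clustering the shape interaction matrix (SIM) of the result. We determine how many arbitrarily corrupted columns it can withstand when the other columns are noiseless.

Let the clean data have rank $r$, independent subspaces, and leverage scores at most $\tau$. The denoising step has a sharp worst-case threshold at $1/\tau$ corrupted samples. Below it, a suitable parameter keeps the SIM within a distance of the true one that does not depend on $r$. Just above it, for each parameter value, there is data whose SIM is erased or collapses onto a wrong partition. The collapsing data is badly conditioned. A second, perfectly conditioned example with at most $2/\tau$ added outliers defeats both RSI and low rank representation for all parameter values at once. Both examples have well connected clusters and corrupt only an $O(1/r)$ fraction of the columns.

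This loss is avoidable. Suppose each cluster's squared SIM has algebraic connectivity at least $g$, and the subspace dimensions sum to $r+\delta$. With $s\ge1$ corrupted columns, a method based on two convex programs mislabels $O((s\tau+\delta)/g)$ columns. For $g\le\tau/128$, $s\ge4/\tau$ and enough columns, no method improves on this order.

## 1 Introduction

Subspace segmentation asks for a partition of data vectors according to the linear subspaces that contain them. For clean data from independent subspaces, the SIM of Costeira and Kanade [3] is block diagonal and reveals the partition. Wei and Lin [1] proved that noiseless low rank representation (LRR) [2] computes exactly this matrix. For corrupted data they proposed RSI, which first denoises and then applies spectral clustering to the absolute values of the SIM. Their evidence for its robustness was experimental.

Later theory concerns exact *recovery* of a column or row space [4, 6]. Against arbitrary outliers it allows a corrupted fraction of order $1/r$, and this order is necessary for recovery. However, segmentation is a weaker goal. An error in a few of the $r$ dimensions need not change many labels, so RSI might segment correctly far beyond the recovery threshold. We are not aware of an earlier result that decides this.

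### Our Contributions

Throughout, uncorrupted columns are noiseless, and $\tau$, $g$, $\delta$ are as in the abstract.

1. We locate the breakdown of the denoising step for independent subspaces. If $s\tau<1$, a suitable parameter gives a SIM that is accurate up to a dimension-free error (Theorem 3.3). If $s\tau$ slightly exceeds $1$, the SIM can be useless (Theorem 3.4). This example depends on the parameter and is badly conditioned. The threshold arises only when genuine samples are overwritten: under *added* outliers, the squared error grows only linearly in $s$.
2. We show that the clustering step fails even for added outliers (Theorem 3.6). On one perfectly conditioned data set with a $2/r$ fraction of outliers, RSI, LRR and the nonconvex model behind RSI all fail, for every parameter value.
3. We propose Clipped Shape Interaction (CSI), which, given $\tau$ and $g$, mislabels $O((s\tau+\delta)/g)$ columns (Corollary 4.3). We prove a matching lower bound for all methods when $g\le\tau/128$ and $s\ge4/\tau$ (Theorem 4.4). For independent subspaces with bounded $\tau/g$, the tolerable fraction of corruption thus rises from order $1/r$ to a constant.

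Section 2 fixes the setting and reviews earlier work. Section 3 analyzes the two steps of RSI. Section 4 presents CSI and its optimality, and Section 5 concludes.

## 2 Review of RSI and Related Guarantees

### 2.1 Segmentation with Corrupted Columns

Let $L=[l_1,\dots,l_n]$ be a clean data matrix of rank $r$, with columns partitioned into clusters $C_1,\dots,C_k$. The matrix $SIM(L)$ is the orthogonal projector onto the row space of $L$. Its diagonal entries are the *leverage scores*.

Let $P$ be the block diagonal matrix whose block on each cluster is the SIM of that cluster. Put $\delta=\operatorname{tr}P-r$. Since $LP=L$, we have $SIM(L)\preceq P$. Equality holds exactly when $\delta=0$, that is, when the clusters span independent subspaces [3].

We call $L$ **$(\tau,g)$-regular** if $P_{jj}\le\tau$ for all $j$ and, on every cluster $C$,

$$\sum_{i<j\in C}P_{ij}^2(f_i-f_j)^2\ \ge\ g\sum_{i\in C}(f_i-\bar f)^2\qquad\text{for all }f\in\mathbb R^C, \tag{1}$$

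where $\bar f$ is the mean of $f$. The first condition is the usual incoherence, and it implies $1/\tau\le n/r$. The second says that no cluster is itself close to a union of independent pieces. We refer to the best $g$ as the *connectivity*.

The observed matrix $X$ agrees with $L$ outside an unknown set $\Omega$ of at most $s$ columns. A zero column of $L$ may form a cluster by itself. Overwriting it produces an *added outlier*, as in [4, 6]. Overwriting a nonzero column produces a *corrupted sample*.

The *error* of a partition is the least number of columns that must be discarded for it to coincide with the true partition. This defines a metric on partitions.

### 2.2 LRR and RSI

Write $\|\cdot\|_*$ for the nuclear norm and $\|E\|_{2,1}$ for the sum of the column norms. The three models of [1, 2] are

$$\min\ \|Z\|_*+\lambda\|E\|_{2,1},\quad s.t.\ X=XZ+E, \tag{2}$$

$$\min\ \operatorname{rank}(D)+\lambda\|E\|_{2,1},\quad s.t.\ X=D+E, \tag{3}$$

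$$\min\ \|D\|_*+\lambda\|E\|_{2,1},\quad s.t.\ X=D+E. \tag{4}$$

Model (2) is LRR. Model (3) is LRR with a clean dictionary [1, 7]. RSI solves (4), sets $Z=SIM(D)$, and applies spectral clustering to $|Z|$. All our statements concern exact minimizers. We use two known facts.

**Fact A** (McCoy and Tropp [5, Theorem 3.2]). If $D$ solves (4), every diagonal entry of $SIM(D)$ is at most $\lambda^2$.

**Fact B.** If $YY^T=I$, then $\langle Y,D\rangle\le\|D\|_*$, with equality only if $D=\Gamma Y$ for some $\Gamma\succeq0$.

Fact B follows from the SVD of $D$: equality forces $Y^Tu=v$ for each pair $(u,v)$ of singular vectors with nonzero singular value.

### 2.3 Earlier Guarantees

Xu, Caramanis and Sanghavi [4] proved that (4) recovers the column space when $s\tau\le9/121$, where $\tau$ bounds the leverage within the uncorrupted columns. They also showed that the order $1/\tau$ is necessary. Liu, Xu and Yan [6] proved row space recovery for LRR at the same order. They need a conditioning assumption and a further assumption that excludes outliers lying on the subspaces.

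More outliers are tolerable if they are random [9]. For Gaussian mixtures whose covariances are far apart in terms of the number of components, [10] clusters under a corrupted fraction proportional to the smallest component weight. Our assumptions are deterministic, and our bounds do not involve $k$.

Raising the entries of the SIM to a power is an established practice [3, 8]. A spectral condition close to (1) appears in frame scaling [14].

## 3 Limits of the Two Steps of RSI

### 3.1 A Family of Test Data

Let $A$ and $B$ be disjoint sets of $d$ coordinates. A *bridged frame* $F$ with parameters $(d,M,q,\alpha)$ has two kinds of columns:

- *Axis columns:* for each $a\in A\cup B$, there are $M_a\le M$ copies of $\sqrt{M/M_a}\,e_a$. Unless stated otherwise, $M_a=M$.
- *Bridges:* for each $a\in A$ and $b\in B$, there are $q$ copies of each of $\alpha(e_a\pm e_b)/\sqrt2$.

Put $\beta=qd\alpha^2/M$ and $\rho=(1+\beta)M$. Then $FF^T=\rho I$, so $SIM(F)=F^TF/\rho$.

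**Lemma 3.1.** *If $\alpha\ge1$ and $\beta\le1$, a bridged frame has connectivity at least $\beta/(8(1+\beta)^2M)\ge\beta/(32M)$.*

**Proof:** Given $f$, let $m_a$ be its mean on the axis columns of $a$, and let $m$ be the mean of the $2d$ numbers $m_a$. Define

$$S_1=\sum_{\text{axis }i}(f_i-m_{a(i)})^2,\qquad S_2=\sum_{\text{bridge }j}\big[(f_j-m_{a(j)})^2+(f_j-m_{b(j)})^2\big],$$

and $S_3=\sum_{a\in A\cup B}(m_a-m)^2$.

Keep only the pairs within one axis and the pairs joining a bridge to its two axes. This shows that the left side of (1) is at least $(M/\rho^2)(S_1+\alpha^2S_2/2)$. Moreover,

$$S_2\ge q\sum_{a\in A,\,b\in B}(m_a-m_b)^2\ge qdS_3.$$

Each coordinate occurs in $2qd$ bridges, so

$$\sum_i(f_i-m)^2\le S_1+S_2+(M+2qd)S_3\le S_1+\Big(3+\frac{\alpha^2}{\beta}\Big)S_2\le\frac8\beta\Big(S_1+\frac{\alpha^2}2S_2\Big).$$

Replacing $m$ by $\bar f$ only decreases the left side. $\Box$

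Our two main examples start from a *double frame*. It consists of two clusters, each a bridged frame with $\alpha=1$, on disjoint coordinates $A_1\cup B_1$ and $A_2\cup B_2$. Its rank is $r=4d$. Let $w_A$ and $w_B$ be the normalized indicator vectors of $A_1\cup A_2$ and $B_1\cup B_2$. Every column $l$ satisfies

$$(w_A^Tl)^2+(w_B^Tl)^2=\|l\|^2/(2d). \tag{5}$$

The true partition is given by the subscripts $1,2$. Our corruptions will make RSI partition by the letters $A,B$ instead.

### 3.2 The Denoising Step

For a set $U$ of columns, $L_U$ denotes $L$ with all other columns set to zero.

**Lemma 3.2.** *Partition the columns into $U$ and $R$. Let $G$ have operator norm at most $1$. Suppose $G_U=NL_U$ for some matrix $N$, and the columns of $G$ in $R$ have squared norm at most $\theta$. Then $Z=G^TG$ satisfies*

$$\|Z-P\|_F\le\big(\operatorname{tr}P-\operatorname{tr}Z+2\theta|R|\big)^{1/2}+\Big(2\sum_{j\in R}P_{jj}\Big)^{1/2}.$$

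**Proof:** Write $P=VV^T$ with $V^TV=I$. Let $\tilde V$ be $V$ with its rows in $R$ set to zero, and let $Q$ project onto the range of $\tilde V$. Then $L_U=LV\tilde V^T$, so $G_UQ=G_U$. Also $G_RQ=0$. Hence $\operatorname{tr}(Z(I-Q))=\|G_R\|_F^2\le\theta|R|$. Using $Z^2\preceq Z$ and $\operatorname{tr}Q\le\operatorname{tr}P$,

$$\|Z-Q\|_F^2\le\operatorname{tr}Q-\operatorname{tr}Z+2\operatorname{tr}(Z(I-Q))\le\operatorname{tr}P-\operatorname{tr}Z+2\theta|R|.$$

Finally, $\operatorname{tr}(PQ)=\|\tilde V\|_F^2=\operatorname{tr}P-\sum_RP_{jj}$, which gives $\|P-Q\|_F^2\le2\sum_RP_{jj}$. $\Box$

**Theorem 3.3.** *Suppose $P_{jj}\le\tau$ for all $j$. Let $\gamma=\sum_{j\in\Omega}P_{jj}$, and assume $\gamma<1$ and $\lambda^2>\tau/(1-\gamma)$. Then every solution of (4) leaves the uncorrupted columns unchanged, and*

$$\|SIM(D)-P\|_F\le\sqrt{2s\lambda^2+\delta}+\sqrt{2\gamma}.$$

**Proof:** Use the notation of the preceding proof with $R=\Omega$. Since $\tilde V^T\tilde V\succeq(1-\gamma)I$, we have $Q_{jj}\le\tau/(1-\gamma)$ and $\operatorname{rank}L_U=r$.

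Let $(D,E)$ be optimal. The matrix $D_UQ+D_\Omega$ is $D$ times an orthogonal projector, so its nuclear norm is at most $\|D\|_*$. Also $L_U-D_UQ=E_UQ$. Expanding $E_UQ$ as a sum of rank one matrices, one for each column of $E_U$, gives

$$\|L_U+D_\Omega\|_*\le\|D\|_*+\sqrt{\tau/(1-\gamma)}\,\|E_U\|_{2,1}.$$

So the feasible pair $(L_U+D_\Omega,E_\Omega)$ is strictly better unless $E_U=0$.

Thus $D_U=L_U$ and $\operatorname{rank}D\ge r$. Apply Lemma 3.2 with the right singular vectors of $D$ as the rows of $G$. By Fact A we may take $\theta=\lambda^2$. $\Box$

For added outliers, $\gamma=0$ whatever their number. So any $\lambda^2>\tau$ gives $\|SIM(D)-P\|_F^2\le2s\lambda^2+\delta$.

LRR has no such bound, which supports the preference for RSI in [1]. Fix $\lambda$, a clean matrix $L$ of full row rank, and any $\Sigma\succ0$. For large $\xi$, add $r$ outliers so that $XX^T=\xi\Sigma^{-1}$. Every feasible pair of (2) then satisfies

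$$\|Z\|_*\ge\operatorname{tr}(X^+XZ)\ge r-O(\xi^{-1/2})\|E\|_{2,1}.$$

Hence $E=0$ is optimal, and $Z=SIM(X)$ by [1, Theorem 3.1]. Its clean block is $L^T\Sigma L/\xi$, with $\Sigma$ chosen by the adversary.

For corrupted samples, $\gamma\le s\tau$. If $\delta=0$ and $s\tau<1$, the choice $\lambda^2=2\tau/(1-s\tau)$ gives

$$\|SIM(D)-P\|_F\le4/\sqrt{1-s\tau}, \tag{6}$$

whereas $\|P\|_F=\sqrt r$. One might expect this bound to degrade gradually, since $1/\tau$ columns carry only one of the $r$ units of total leverage. Our main theorem shows that the failure is abrupt.

**Theorem 3.4.** *Let $K\ge8$, $d\ge4$ and $q\ge2$ be integers. Put*

$$M=K^2qd,\qquad r=4d,\qquad\tau=K/M,\qquad g=\tau/(32K^3).$$

*For every $\lambda\ge\sqrt\tau$ and $\eta>0$, there are a $(\tau,g)$-regular matrix $L$ of rank $r$, with two clusters in independent subspaces, and a matrix $X$ that differs from $L$ in at most*

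$$s=(1+2/K)/\tau<n/r$$

*columns, with the following property. Model (4) has a unique solution. For $Z=SIM(D)$, there are sets $J_A,J_B$ of uncorrupted columns and nonzero orthogonal vectors $z_A,z_B$ such that:*

1. *$\|Ze_j-z_A\|\le\eta\|z_A\|$ for $j\in J_A$, and $\|Ze_j-z_B\|\le\eta\|z_B\|$ for $j\in J_B$;*
2. *every partition that keeps each of $J_A$ and $J_B$ together has error at least $(1/2-2/K-1/r)\,n$.*

The idea is as follows. We overwrite all columns that make substantial use of one coordinate. Other samples still have tiny components along that coordinate, which we place at $r-2$ widely separated scales. These components are parallel, so they amount to a rank one perturbation. But (4) trims each scale differently, turning it into a group of outliers in a new direction. These groups swamp all but two dimensions of the data.

**Proof:** We construct the dual solution first and the data last.

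*Step 1: the starting frame.* Let $L^0$ be the double frame with parameters $d,M,q$, so that $\beta=1/K^2$. For one coordinate $o\in A_1$, take $M_o=M/K$. The leverage scores are at most $K/\rho<\tau$. By Lemma 3.1, the connectivity is strictly greater than $\beta/(32M)=g$. Also $(r-1)M\le n\le r\rho$.

Let $\Omega$ be the set of columns with nonzero coordinate $o$. Then $|\Omega|=M/K+2qd=s$.

Put $h=\lceil1/\lambda^2\rceil-1$, so that $0<1-h\lambda^2\le\lambda^2$ and $h<M/K$. Choose disjoint sets $T_1,\dots,T_{r-2}$, each consisting of $h$ axis columns of $C_1\setminus\Omega$. This is possible because $rM/K\le(2d-1)M$. Let $T$ be their union.

*Step 2: the uncorrupted columns.* Let $\tilde w_A$ be $w_A$ with coordinate $o$ set to zero. Complete $\tilde w_A,w_B$ by vectors $u_2,\dots,u_{r-2}$ to a basis of $e_o^\perp$. For small $\varepsilon>0$, let $N$ be the $r\times r$ matrix with rows

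$$0,\quad\varepsilon u_2^T,\ \dots,\ \varepsilon u_{r-2}^T,\quad\tilde w_A^T/\sqrt\rho,\quad w_B^T/\sqrt\rho.$$

Its kernel is spanned by $e_o$, and its range is $e_1^\perp$. Put

$$\Gamma=\operatorname{diag}(\varepsilon^2,\varepsilon^4,\dots,\varepsilon^{2r}),\qquad v=(\varepsilon,\varepsilon^2,\dots,\varepsilon^r)^T.$$

Let $t_j=\varepsilon^{2a}$ for $j\in T_a$, and $t_j=0$ for all other $j$. For $j\notin\Omega$, define

$$x_j=\Gamma Nl_j^0+b_jv,\qquad y_j=(\Gamma+t_jI)^{-1}x_j, \tag{7}$$

where $b_j=0$ for $j\notin T$. All limits below are as $\varepsilon\to0$.

Let $j\in T_a$. Then $(\Gamma+t_jI)^{-1}\Gamma Nl_j^0\to0$. Indeed, the first $r-2$ entries of $Nl_j^0$ are $O(\varepsilon)$, and the last two are multiplied by at most $\varepsilon^2$. The $i$-th entry of $2\varepsilon^a(\Gamma+t_jI)^{-1}v$ equals

$$\frac{2}{\varepsilon^{i-a}+\varepsilon^{a-i}},$$

so this vector tends to $e_a$. We can therefore choose $b_j>0$ with $\|y_j\|=\lambda$ exactly, and then $y_j\to\lambda e_a$.

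For $j\notin\Omega\cup T$, we have

$$y_j=Nl_j^0\to\rho^{-1/2}\big(0,\dots,0,\ w_A^Tl_j^0,\ w_B^Tl_j^0\big)^T. \tag{8}$$

By (5), the limit has squared norm $1/(2d\rho)<\lambda^2$.

*Step 3: the corrupted columns.* Let $\Phi=I-\sum_{j\notin\Omega}y_jy_j^T$, and put $p_j=(w_A^Tl_j^0,w_B^Tl_j^0)^T$. Since $\sum_jp_jp_j^T=\rho I_2$,

$$\Phi\to(1-h\lambda^2)I_{r-2}\oplus S,\qquad S=\frac1\rho\sum_{j\in\Omega\cup T}p_jp_j^T.$$

The matrix $S$ is positive definite because $\Omega$ contains bridges of both signs. By (5),

$$\operatorname{tr}S\le\frac{M+2qd+rM/K}{2d\rho}\le\frac1d+\frac2K\le\frac12.$$

So for small $\varepsilon$, we have $\Phi\succ0$ and $\operatorname{tr}\Phi\le r\lambda^2+1/2$.

Split each eigencomponent of $\Phi$, with eigenvalue $\varphi$, into $\lfloor\varphi/\lambda^2\rfloor+1$ equal terms $yy^T$. Each of these vectors $y$ has norm less than $\lambda$. Their number is at most

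$$2r+\frac1{2\lambda^2}\le2r+\frac M{2K}\le\frac MK\le s.$$

Use them as the vectors $y_j$ for $j\in\Omega$, padding with zeros. Put $x_j=\Gamma y_j$ for $j\in\Omega$.

*Step 4: the solution of (4).* We now have

$$X=\Gamma Y+Y\operatorname{diag}(t),\qquad YY^T=I,\qquad\|y_j\|\le\lambda,$$

and $\|y_j\|=\lambda$ wherever $t_j>0$. Every feasible pair has objective value at least $\langle Y,D\rangle+\langle Y,E\rangle=\langle Y,X\rangle$. The pair $(\Gamma Y,Y\operatorname{diag}(t))$ attains this value.

By Fact B, any other optimum has $D=\Gamma'Y$. It also has $E_\Omega=0$, because $\|y_j\|<\lambda$ on $\Omega$. Thus $\Gamma'y_j=\Gamma y_j$ for $j\in\Omega$. These vectors span $\mathbb R^r$, so $\Gamma'=\Gamma$. The solution is therefore unique, and $Z=Y^TY$.

Let $J_A$ and $J_B$ consist of the axis columns outside $\Omega\cup T$ with letters $A$ and $B$. Put

$$z_A=Y^Te_{r-1}/\sqrt{2d\rho},\qquad z_B=Y^Te_r/\sqrt{2d\rho}.$$

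Since $Ze_j=Y^Ty_j$ and $Y^T$ is an isometry, (8) gives claim 1 for small $\varepsilon$.

Each of $J_A,J_B$ has $dM$ columns from $C_2$ and at most $dM$ from $C_1$. A partition that keeps both sets together therefore has error at least

$$|(J_A\cup J_B)\cap C_1|\ge(2d-1)M-rM/K.$$

Dividing by $n\le r(1+\beta)M$ gives claim 2.

*Step 5: the clean matrix.* Fix $\varepsilon$, and let $b$ have entries $b_j$ on $T$ and zeros elsewhere. For large $\xi$, define

$$L=(\Gamma N+\xi ve_o^T)(L^0+\xi^{-1}e_ob^T).$$

The first factor maps $e_o^\perp$ onto $e_1^\perp$ and maps $e_o$ to $\xi v\notin e_1^\perp$. It is therefore invertible and does not affect any SIM.

The second factor still has its two clusters on disjoint coordinates, because $T\subseteq C_1$. It tends to $L^0$ as $\xi\to\infty$. The inequalities of Step 1 are strict, so $L$ is $(\tau,g)$-regular for large $\xi$. For $j\notin\Omega$, we have $e_o^Tl_j^0=0$, so the $j$-th column of $L$ is the vector $x_j$ in (7). $\Box$

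A smaller $\lambda$ is no remedy. Take $1/\tau$ copies of each of $\sqrt\tau e_1$ and $\sqrt\tau e_2$. This clean data is $(\tau,g)$-regular, and (4) returns $D=0$ for $\lambda<\sqrt\tau$ by Lemma 3.5 below. Since $K$ is arbitrary, the threshold $s\tau=1$ in (6) is sharp.

Theorem 3.4 does not depend on which affinity is formed from $Z$. It defeats any clustering rule that gives the same label to sufficiently close columns of $Z$. It makes no claim about rules that use $Z$ to infinite precision.

### 3.3 The Clustering Step

We now show that the published algorithm fails even for added outliers, where Theorem 3.3 guarantees an accurate SIM. We use data on which denoising has nothing to act.

**Lemma 3.5.** *Suppose $X$ has $r$ rows, $XX^T=I$, and all columns have norm $\nu$. If $\lambda<\nu$, model (4) gives $D=0$. If the graph of nonzero entries of $X^TX$ is connected, then for every $\lambda>0$, every solution of (3) or (4) has $D$ a multiple of $X$, and every solution of (2) has $Z$ a multiple of $SIM(X)$.*

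**Proof:** We have $\|D\|_*+\nu\|E\|_{2,1}\ge\langle X,D+E\rangle=r$, with equality at both $(X,0)$ and $(0,X)$. So (4) gives $E=0$ for $\lambda>\nu$, and $D=0$ for $\lambda<\nu$.

For $\lambda=\nu$, equality forces $D=\Gamma X$ with $\Gamma$ symmetric, and forces each column of $E$ to be parallel to the corresponding column of $X$. Then every $x_j$ is an eigenvector of $\Gamma$. Non-orthogonal eigenvectors share an eigenvalue, so by connectedness $\Gamma$ is scalar.

In (2), $\|Z\|_*\ge\|XZ\|_*$, with equality exactly when $Z=X^TXZ$. So the solutions are $Z=X^TD$, where $D$ solves (4).

In (3), let $\Pi$ project onto the column space of $D$, and let $p$ be its rank. The cost is at least

$$p+\frac\lambda\nu\sum_j\|(I-\Pi)x_j\|^2=p+\frac\lambda\nu(r-p)\ge\min\Big(r,\frac{\lambda r}\nu\Big).$$

The last value is attained by $D=X$ or $D=0$. Equality makes every $x_j$ an eigenvector of $\Pi$. Hence $\Pi\in\{0,I\}$ and $D\in\{0,X\}$. $\Box$

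By spectral clustering we mean any rule that labels columns by their coordinates in the two lowest eigenvectors of the graph Laplacian, normalized or not.

**Theorem 3.6.** *For every $d\ge1$, there is $(\tau,\tau/808)$-regular data of rank $r=4d$, consisting of $r/\tau$ samples from two independent subspaces, together with at most $2/\tau$ added outliers, such that the following hold.*

1. *$XX^T=I$, and all columns of $X$ have the same norm.*
2. *For every $\lambda$, each of (2), (3) and (4) yields $Z=0$ or a positive multiple of $SIM(X)$.*
3. *Spectral clustering on $|SIM(X)|$ mislabels at least half of the samples. Every exact minimum bisection of this graph mislabels more than a third of them.*

**Proof:** Take the double frame with $M=100qd$, so that $\beta=1/100$. It has $r\rho$ columns, each of leverage $\tau=1/\rho$. Lemma 3.1 gives connectivity at least $\tau/808$.

Add $M$ copies of each of $\xi w_A$ and $\xi w_B$. Choose $\xi$ so that

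$$\theta:=\frac{M\xi^2}{\rho+M\xi^2}=\frac1{1+\beta+1/(2d)}.$$

With $\Pi=w_Aw_A^T+w_Bw_B^T$, the matrix $Z=SIM(X)$ has entries

$$Z_{ij}=x_i^T(I-\theta\Pi)x_j/\rho.$$

Outliers have leverage $\theta/M$. By (5), samples have leverage $(1-\theta/(2d))/\rho$. The choice of $\theta$ makes these equal.

Multiplying all data by $(XX^T)^{-1/2}$ changes no SIM and gives claim 1. The graph of $Z$ is connected, so Lemma 3.5 gives claim 2. For claim 3, we compute in the original coordinates.

*Edge weights.* There are $n_0=2dM$ axis columns of each letter. Put $\omega=\theta/(2d\rho)$, and note that $\omega(n_0-1)\ge1/2$. The formula for $Z_{ij}$ shows three things:

- Two axis columns of the same letter have $|Z_{ij}|\ge\omega$.
- A bridge and any axis column have $|Z_{ij}|\ge\omega/\sqrt2$.
- There are no edges between the *$A$-side*, consisting of the axis columns and outliers with letter $A$, and the similarly defined *$B$-side*.

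Every sample $i$ has degree at most $4$. Indeed, summing over samples $j$ gives

$$\sum_j|x_i^Tx_j|/\rho\le\sqrt2(M+\sqrt2qd)/\rho\le2.$$

By Cauchy–Schwarz and (5), the terms $\theta|x_i^T\Pi x_j|/\rho$ for samples $j$ sum to at most $\sqrt2$. The edges to outliers have squared weights summing to $\theta(1-\theta)/(2d\rho)$, so their weights sum to at most $1/2$.

There are $2\beta n_0$ bridges. The edges that touch them therefore have total weight at most $8\beta n_0$.

*Spectral clustering.* Let $\sigma$ exchange the two clusters and fix the outliers. It is an automorphism of $|Z|$. If $f\circ\sigma=-f$, then $f$ vanishes on the outliers and sums to zero on the axis columns of each letter. The first two weight bounds give

$$\sum_{i<j}|Z_{ij}|(f_i-f_j)^2\ge\tfrac12\|f\|^2.$$

So all such $f$ have Rayleigh quotient at least $1/2$ for the unnormalized Laplacian, and at least $1/8$ for the normalized one.

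Now let $f$ be $1$ on the $A$-side, $-1$ on the $B$-side, and $0$ on the bridges. By the symmetry between the letters, $f$ is orthogonal to the constants, with or without degree weights. Its two Rayleigh quotients are at most $4\beta<1/2$ and $8\beta<1/8$, respectively.

Hence the two lowest eigenvectors are invariant under $\sigma$. Each sample $j$ receives the same label as $\sigma(j)$, which lies in the other cluster. One sample of each such pair must be discarded.

*Minimum bisection.* The $A$-side together with half of the bridges defines a bisection of weight at most $8\beta n_0$. Suppose a minimum bisection leaves $x$ axis columns of letter $A$ on their minority side, and $y$ of letter $B$. Its weight is at least $\omega n_0(x+y)/2\ge(x+y)/4$, so $x+y\le32\beta n_0$.

The axis columns of each letter come equally from both clusters. The error is therefore at least $n_0-x-y\ge0.68n_0$, out of $2.02n_0$ samples. $\Box$

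## 4 CSI: an Order-Optimal Version of RSI

The two examples suggest two changes. Model (4) can change the direction of a column, so we only rescale columns. Absolute values let many tiny entries add up, so we use squares.

### 4.1 Clipping the Leverage

For $\zeta>0$ and $W=\operatorname{diag}(w)$, solve

$$\min_{w\in(0,1]^n}\ \log\det(XWX^T+\zeta I)-2\tau\sum_j\log w_j. \tag{9}$$

By the Cauchy–Binet formula, this is convex in the variables $\log w_j$. A minimizer exists because the first term is bounded below. Put

$$G=(XWX^T+\zeta I)^{-1/2}XW^{1/2},\qquad Z=G^TG.$$

Reweighting of this kind is known from M-estimation of scatter [11], coherence reduction [12] and robust subspace recovery [13]. What we need is a bound on the number of reweighted columns in terms of $s$ alone.

**Theorem 4.1.** *Suppose $P_{jj}\le\tau$ for all $j$, and $s\ge1$. Let $0<\zeta\le\tau\sigma^2/r$, where $\sigma$ is the least nonzero singular value of $L$. Then*

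$$\|Z-P\|_F^2\le30s\tau+2\delta.$$

**Proof:** The derivative of the objective with respect to $\log w_j$ is $Z_{jj}-2\tau$. Hence $Z_{jj}\le2\tau$, with equality if $w_j<1$. Let $T=\{j\notin\Omega:w_j<1\}$ and $R=\Omega\cup T$, and let $U$ be the complement of $R$.

Put $S=\sum_{j\notin\Omega}w_jl_jl_j^T$. Since $S\preceq XWX^T$, each $j\in T$ satisfies $2\tau\le w_jl_j^TS^+l_j$. Since $S\preceq LL^T$, each $j\in U$ satisfies $SIM(L)_{jj}\le l_j^TS^+l_j$. The right sides of all these inequalities sum to $\operatorname{rank}S\le r$. Therefore

$$2\tau|T|\le r-\sum_{j\in U}SIM(L)_{jj}=\sum_{j\in R}SIM(L)_{jj}\le\tau(s+|T|).$$

So $|T|\le s$ and $|R|\le2s$.

Next, $L_UL_U^T$ is dominated by both $XWX^T$ and $LL^T$. Thus

$$\operatorname{tr}Z\ge\operatorname{tr}\big(L_UL_U^T(L_UL_U^T+\zeta I)^{-1}\big)\ge\operatorname{tr}\big(L_UL_U^T(LL^T+\zeta I)^{-1}\big)\ge r-\frac{r\zeta}{\sigma^2}-2s\tau.$$

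The last expression is at least $r-3s\tau$. Lemma 3.2 with $\theta=2\tau$ now gives $\|Z-P\|_F\le\sqrt{\delta+11s\tau}+\sqrt{4s\tau}$, and the claim follows. $\Box$

### 4.2 Clustering the Squared SIM

Let $\mathcal L(Z)$ be the Laplacian of the graph with weights $Z_{ij}^2$. Let $H$ range over symmetric nonnegative matrices whose rows $H_i$ sum to $1$. Solve the semidefinite program

$$\min_{H,\ \varphi\ge0}\ \sum_{i<j}Z_{ij}^2\|H_i-H_j\|_1+\sum_i\varphi_i,\quad s.t.\ \ g(I-H)\preceq2\mathcal L(Z)+\operatorname{diag}(\varphi). \tag{10}$$

Semidefinite programs have been used before to partition graphs with expanding parts or adversarial errors [15]. Program (10) requires neither the number nor the sizes of the clusters. The final step below adapts the greedy rule of [16].

> **Algorithm 1: Clipped Shape Interaction**
>
> **Input:** data matrix $X$ and parameters $\tau,g,\zeta$.
>
> 1. Solve (9) and form $Z$.
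> 2. Solve (10). Define the distance between columns $i$ and $j$ as $\|H_i-H_j\|_1$.
> 3. While unassigned columns remain, choose one that has the most unassigned columns within distance $1/3$. Form a new group from all unassigned columns within distance $2/3$ of it.
>
> **Output:** the groups.

**Theorem 4.2.** *Suppose (1) holds on every cluster, and let $Z$ be any symmetric matrix. Then steps 2 and 3 have error at most $312\|Z-P\|_F^2/g$.*

**Proof:** Put $\Delta=Z-P$ and $\eta=\|\Delta\|_F^2$. Let $H^0$ be the matrix that averages over each true cluster. Since $P_{ij}^2\le2Z_{ij}^2+2\Delta_{ij}^2$, condition (1) gives

$$g(I-H^0)\preceq\mathcal L(P)\preceq2\mathcal L(Z)+\operatorname{diag}(\varphi^0),\qquad\varphi_i^0=4\sum_j\Delta_{ij}^2.$$

Between different clusters, $Z_{ij}=\Delta_{ij}$. So the feasible pair $(H^0,\varphi^0)$ has value at most $\eta+4\eta=5\eta$.

Let $(H,\varphi)$ be optimal, and let $\Psi$ be the first term of its objective. Let $\ell_i$ be the mass of $H_i$ outside the cluster of $i$. Testing the constraint on the indicator of each cluster and summing gives

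$$g\sum_i\ell_i\le2\eta+\sum_i\varphi_i. \tag{11}$$

For $f\in\{0,1\}^C$, condition (1) reads

$$\sum_{i<j\in C}P_{ij}^2|f_i-f_j|\ge\frac g{|C|}\sum_{i<j\in C}|f_i-f_j|.$$

Integrating over level sets extends this to all real $f$. Apply it to each column of $H$. Writing $\bar H_i$ for the mean of the rows in the cluster of $i$, we obtain

$$\frac g2\sum_i\|H_i-\bar H_i\|_1\le\sum_{i<j}P_{ij}^2\|H_i-H_j\|_1\le2\Psi+2\eta. \tag{12}$$

Since $\Psi+\sum_i\varphi_i\le5\eta$, (11) and (12) imply

$$\sum_i\big(\ell_i+\|H_i-\bar H_i\|_1\big)\le26\eta/g.$$

Call $i$ *good* if its term in this sum is less than $1/6$, and *bad* otherwise. At most $156\eta/g$ columns are bad. Good columns of the same cluster are at distance less than $1/3$. Good columns of different clusters are at distance at least $2(1-\ell_i-\ell_j)>4/3$. So each group contains good columns from at most one cluster.

Consider a group containing a good column of a cluster $C$. Its *core* consists of its columns within distance $1/3$ of its center. There are two cases.

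- The core contains a good column. Then the group takes all still unassigned good columns of $C$.
- The core is entirely bad. By the greedy choice, it has at least as many columns as there are unassigned good columns of $C$. We discard the good columns of this group and charge them to the core.

Cores are disjoint, so we discard at most as many good columns as there are bad ones. After also discarding the bad columns, the groups coincide with the clusters. $\Box$

**Corollary 4.3.** *On $(\tau,g)$-regular data with at most $s$ corrupted columns, $s\ge1$, CSI with $\zeta$ as in Theorem 4.1 has error at most $312(30s\tau+2\delta)/g$.*

On the data of Theorem 3.6, and on that of Theorem 3.4 for fixed $K$, this error is $O(n/r)$.

Theorem 4.2 also applies to the SIM computed by RSI. With (6), it gives error $O(n/r)$ whenever $\tau/g$ and $1/(1-s\tau)$ are bounded and $\delta=0$. For added outliers, Theorem 3.3 with $\lambda^2=2\tau$ gives error $O((s\tau+\delta)/g)$. In that case, only the clustering step of RSI has to be replaced.

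### 4.3 A Lower Bound for All Methods

**Theorem 4.4.** *Let $0<\tau\le1$, $0<g\le\tau/128$, $s\ge4/\tau$, and $n\ge(s\tau+2\delta)/g$, where $\delta\ge0$ is an integer. Consider $(\tau,g)$-regular data with $n$ columns, $\operatorname{tr}P-r\le\delta$, and at most $s$ added outliers. Every method, even a randomized one, has expected error at least*

$$\max\Big(\frac{s\tau}{1024},\ \frac\delta4\Big)\frac1g$$

*on some such input.*

**Proof:** In each of two constructions, we give one matrix $X$ two admissible explanations. By the triangle inequality, the errors for the two explanations sum to at least the distance between their partitions. We pad with zero columns to reach $n$.

Put $q=\lfloor1/\tau\rfloor$, $M=\lfloor1/(64g)\rfloor$ and $\alpha^2=\tau M\ge1$. A bridged frame with these parameters and $d=1$ has $\beta=q\tau\in[1/2,1]$. It has leverage at most $\tau$, and by Lemma 3.1 it has connectivity at least $1/(64M)\ge g$.

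Arrange four coordinates in a $2\times2$ grid. Give each coordinate $M$ axis columns, and add the $2q$ bridges for each horizontal pair and each vertical pair. One explanation takes the two horizontal frames as clusters and the $4q$ vertical bridges as outliers. The other exchanges these roles.

A set on which the two partitions agree contains axis columns from at most two of the four coordinates. So their distance is at least $2M$. Using $\lfloor s\tau/4\rfloor\ge s\tau/8$ orthogonal copies, we force error at least $Ms\tau/8\ge s\tau/(1024g)$.

For the second bound, put $M'=\lfloor1/(2g)\rfloor$. On each of $\delta$ orthogonal lines, place $4M'$ identical columns in four equal sets. Pair the sets into two clusters, horizontally in one explanation and vertically in the other. Each cluster has leverage and connectivity $1/(2M')\in[g,\tau]$, and each line contributes $1$ to $\operatorname{tr}P-r$. The same count forces error at least $\delta M'\ge\delta/(4g)$. $\Box$

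## 5 Conclusions

In the worst case, RSI segments data only up to a corrupted fraction of order $1/r$. Its denoising step has a sharp threshold at $1/\tau$ corrupted samples, and its clustering step can fail with $2/\tau$ added outliers. The segmentation problem itself has no such barrier. In the range of Theorem 4.4, its optimal error is $\Theta((s\tau+\delta)/g)$, and CSI attains this order.

We have not optimized the constants, and we do not treat dense noise on the uncorrupted columns. We also leave open whether the collapse in Theorem 3.4 can occur on well conditioned data, or when $\lambda$ is tuned after seeing the data.
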